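# DUAL OPERATIONS ON SADDLE FUNCTIONS: EXACT DOMAIN CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

McLinden proved that, in finite dimensions and under two relative interior conditions, composing a closed saddle function with a product linear map is conjugate to taking a minimax image under the adjoint. We weaken the hypothesis, pass to arbitrary Banach spaces, and prove converses. Assume that the range of the map meets the effective domain. A domain condition called regularity, strictly weaker than the Attouch–Brezis condition, is needed in only one variable for the two operations to be well defined and conjugate up to closure. If each factor of the domain is closed or finite-dimensional, this condition is also necessary for the conclusion to hold for all closed saddle functions with that domain. For closed domains, outside an explicit degenerate case, we find in the same sense the exact hypotheses of McLinden's composition theorem, duality theorem and chain rule. These three hypotheses coincide in finite dimensions but differ already in Hilbert space.

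## CONTENTS

Introduction
A Note to the Reader
§0: Preliminaries
§1: Three Domain Conditions
§2: Composition and Minimax Image
§3: Necessity of the Conditions
§4: Addition and Minimax Convolution
Appendix: Images in Nonreflexive Spaces
References

## Introduction

Much of convex duality comes from the formula $(pA)^*=A^*p^*$, which pairs composition with a linear map and infimal image under its adjoint. The minimax counterpart is more delicate. A minimax problem is described by an equivalence class of saddle functions, and equivalent functions may have inequivalent compositions. A hypothesis is therefore needed even to define the operations. This paper asks which hypothesis on the effective domain is the right one.

We begin with the earlier literature, then state the theorem to be improved, and then describe our results.

The conjugacy of saddle functions is due to Rockafellar [16, 17, 19]. McLinden [11, 12] constructed the dual operations in finite dimensions and applied them in [13]. Other parts of the theory have been studied in infinite dimensions: subdifferentials by Gossez [7], relations with monotone operators by Krauss [9], and convergence by Attouch, Azé and Wets [1]. The general theory of monotone operators does not supply a calculus in arbitrary Banach spaces, since the sum theorem fails there (Yang [22], Boţ [4]). For convex functions on Banach spaces the standard domain condition is that of Attouch and Brezis [2]. Ernst and Théra [6] showed that a condition of this type is, in a sense, also necessary for the exact sum formulas. Weaker conditions, which depend on the functions and not just on their domains, appear in [3, 5].

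Let $K$ be a closed proper concave-convex function on $X\times Y$ with effective domain $C\times D$. Let $\underline K,\overline K$ be the least and greatest members of its class $[K]$, and let $\underline K^*,\overline K^*$ be those of the conjugate class. Given a linear map $A=A_1\times A_2:U\times V\to X\times Y$, the two minimax images of $K^*$ are

$$
J_1(u^*,v^*)=\sup_{A_1^*x^*=u^*}\ \inf_{A_2^*y^*=v^*}\underline K^*(x^*,y^*),\qquad
J_2(u^*,v^*)=\inf_{A_2^*y^*=v^*}\ \sup_{A_1^*x^*=u^*}\overline K^*(x^*,y^*). \tag{1}
$$

Consider the following assertions.

**(I)** $\underline KA$ and $\overline KA$ are the least and greatest members of a closed proper class $[KA]$, whose domain is $A^{-1}(C\times D)$.

**(II)** Assertion (I) holds, and every concave-convex $J$ with $J_1\le J\le J_2$ belongs to $[(KA)^*]$.

**(III)** Assertion (I) holds, and $\partial(KA)(u,v)=A^*\partial K(A(u,v))$ for all $(u,v)$.

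McLinden [11, Theorems 1.2, 1.8, 1.3] proved them in finite dimensions, assuming that range $A_1$ meets ri $C$ and that range $A_2$ meets ri $D$. His main theorem is (II), which he states with $K$ and $K^*$ interchanged.

We also need a version of (I) and (II) up to closure. Say that a function *generates* a closed class if its lower and upper closures are the two extreme members of that class.

**(G)** All the functions $\tilde KA$, $\tilde K\in[K]$, generate one closed proper class $[H]$, and every concave-convex $J$ with $J_1\le J\le J_2$ generates $[H^*]$.

In §1 we consider three successively stronger conditions on a pair such as $(C,A_1)$: regularity, strong regularity, and the Attouch–Brezis condition. The first two do not require the span of $C-\operatorname{range}A_1$ to be closed. They ask instead that certain convergent sequences converge weakly in the natural Banach topology of this span. In §2 we prove the following implications in arbitrary Banach spaces, assuming that range $A$ meets $C\times D$.

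| Hypothesis on $(C,A_1)$ and $(D,A_2)$ | Conclusion |
|---|---|
| at least one is regular | (G) |
| both are regular | (I) |
| both are strongly regular | (II) |
| both satisfy the Attouch–Brezis condition | (III) |

In finite dimensions each of the three conditions reduces to McLinden's. The last three lines then recover his results, while the first gives duality up to closure from only one of his two relative interior conditions.

The converses in §3 concern validity for *every* closed $K$ with the given domain. The first line is an equivalence whenever each of $C,D$ is closed or finite-dimensional (Theorem 3.3). This covers all domains in McLinden's setting. The other three lines are equivalences whenever $C$ and $D$ are closed, except in a degenerate case where (I) is automatic (Theorem 3.4). In finite dimensions, the degenerate case is that one of the ranges misses the relative boundary of the corresponding set. To our knowledge, neither the first three lines of the table in this generality nor these characterizations for saddle functions have appeared before. We do not prove necessity for domains that are both nonclosed and infinite-dimensional, and we do not characterize (II) or (III) in the degenerate case.

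Addition and minimax convolution are treated in §4. The Appendix treats the minimax image of $K$ itself when the spaces are not reflexive.

## A Note to the Reader

The spaces $X,Y,U,V,Z$ are real Banach spaces, and all linear maps between them are bounded. Closures and conjugates of functions on a dual space refer to the weak* topology. We use $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, and $\delta_S$ denotes the indicator function of $S$. When a statement has two symmetric halves we prove one. The other follows on passing to $(y,x)\mapsto-K(x,y)$.

## §0. Preliminaries

This section fixes terminology and records two known theorems.

The convex closure $\operatorname{cl}p$ of a function $p$ is the supremum of its continuous affine minorants. If $p$ is convex and its lower semicontinuous hull is finite somewhere, that hull equals $\operatorname{cl}p$. Concave closures are defined with majorants. For a function on $X\times Y$, $\operatorname{cl}_1$ is the concave closure in $x$ and $\operatorname{cl}_2$ is the convex closure in $y$. Both preserve order and concave-convexity.

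The convex and concave *parents* of a concave-convex function $K$ are

$$f(x,y^*)=\sup_y\{\langle y,y^*\rangle-K(x,y)\},\qquad g(x^*,y)=\inf_x\{\langle x,x^*\rangle-K(x,y)\}.$$

They satisfy

$$\operatorname{cl}_2K(x,y)=\sup_{y^*}\{\langle y,y^*\rangle-f(x,y^*)\},\qquad \operatorname{cl}_1K(x,y)=\inf_{x^*}\{\langle x,x^*\rangle-g(x^*,y)\}. \tag{2}$$

Two such functions are *equivalent* if they have the same parents. We call $K$ *closed* if it is equivalent to both $\operatorname{cl}_1K$ and $\operatorname{cl}_2K$. The following facts [16, 17, 19] are consequences of the biconjugate theorem and hold for arbitrary paired spaces.

**THEOREM 0.1.** *(a) If $K$ is closed, $[K]$ consists of the concave-convex functions between $\underline K=\operatorname{cl}_2K$ and $\overline K=\operatorname{cl}_1K$, and*
$$\operatorname{cl}_1\underline K=\overline K,\qquad \operatorname{cl}_2\overline K=\underline K.$$
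*Conversely, two concave-convex functions related in this way are the extreme members of a closed class.*

*(b) The parents of a closed class are jointly closed, and $f(x,y^*)=-g^*(x,-y^*)$, where $g^*$ is the concave conjugate. Every closed concave function on $X^*\times Y$ is the concave parent of a closed class.*

*(c) If $K$ is closed, the functions*
$$\underline K^*(x^*,y^*)=\sup_y\{\langle y,y^*\rangle+g(x^*,y)\},\qquad \overline K^*(x^*,y^*)=\inf_x\{\langle x,x^*\rangle+f(x,y^*)\} \tag{3}$$
*are the extreme members of a closed class $[K^*]$. Its parents are $-g$ and $-f$, and its conjugate is $[K]$.*

For closed $K$ put
$$\operatorname{dom}_1K=\{x\mid \underline K(x,\cdot)\not\equiv-\infty\},\qquad \operatorname{dom}_2K=\{y\mid\overline K(\cdot,y)\not\equiv+\infty\}.$$
These sets are projections of the effective domains of $f$ and $g$. Their product is the *domain* of $K$, and $K$ is finite on it. We call $K$ *proper* if its domain is nonempty; the parents are then proper.

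A function $L$ *generates* the closed class $[H]$ if
$$\operatorname{cl}_1\operatorname{cl}_2L=\overline H,\qquad \operatorname{cl}_2\operatorname{cl}_1L=\underline H.$$
Every member of $[H]$ generates it.

Finally, $(x^*,y^*)\in\partial K(x,y)$ means that $(x,y)$ is a saddle point of $K-\langle\cdot,x^*\rangle-\langle\cdot,y^*\rangle$. One always has
$$f(x,y^*)-\langle y,y^*\rangle\ \ge\ g(x^*,y)-\langle x,x^*\rangle. \tag{4}$$
Equality holds exactly when $(x^*,y^*)\in\partial K(x,y)$. If $K$ is closed and proper, both sides are then finite.

**THEOREM 0.2** (Robinson [15], Ursescu [20]). *Let $W,E$ be Banach spaces, and let $\Gamma\subset W\times E$ be a closed convex set containing $(w_0,0)$ whose projection on $E$ is absorbing. Then*
$$\{e\mid (w,e)\in\Gamma\text{ for some }w\text{ with }\|w-w_0\|\le1\}$$
*is a neighborhood of $0$.*

## §1. Three Domain Conditions

Here we define the conditions and derive their consequences for a single convex function. Examples separating them end the section. Throughout, $A:U\to X$ is a linear map with range $M$.

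A *marginal function* on $X$ is a function $p(x)=\inf_zF(x,z)$, where $F$ is proper, convex and norm lower semicontinuous on some $X\times Z$. Such a function need not be lower semicontinuous and may take the value $-\infty$. We call its domain $\{p<+\infty\}$ an *admissible* set. Nonempty closed convex sets are admissible. By (2), if $K$ is closed and proper with domain $C\times D$, then

- for every $y\in Y$, $-\underline K(\cdot,y)$ is a marginal function with domain $C$;
- for every $x\in X$, $\overline K(x,\cdot)$ is a marginal function with domain $D$.

Let $C$ be admissible and meet $M$. Then $C-M$ contains both $C$ and $M$. Put $E=\operatorname{span}(C-M)$.

**LEMMA 1.1.** *The space $E$ has a complete norm for which the inclusion $E\to X$ is continuous. Any two such norms are equivalent, and $A$ is continuous into $E$.*

PROOF. Let $C$ be the domain of $\inf_zF(\cdot,z)$. Let $G$ be the intersection of epi $F$ with a closed unit ball centered at one of its points, and let $\Pi$ be the projection onto $X$. Then $\Pi G$ and $C$ have the same span. Infinite convex combinations of points of $G$ belong to $G$. Hence the bounded map
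$$\ell^1(G)\times U\to X,\qquad(\lambda,u)\mapsto\sum_{\gamma\in G}\lambda_\gamma\Pi\gamma+Au,$$
has range $E$. Give $E$ the quotient norm. The other assertions follow from the closed graph theorem. ∎

From now on $E$ carries this topology. Suppose that

$$\bigcup_{\lambda>0}\lambda(C-M)\ \text{ is a linear subspace,} \tag{5}$$

necessarily equal to $E$. We say that the pair $(C,A)$

- is **regular** if, in addition, every sequence in $C$ that converges in $X$ to a point of $M$ converges to that point weakly in $E$;
- is **strongly regular** if, in addition, every sequence in $C-M$ that tends to $0$ in $X$ tends to $0$ weakly in $E$;
- satisfies the **Attouch–Brezis condition** if, in addition, $E$ is closed in $X$.

Each condition implies the one before it. In finite dimensions all three reduce to (5), that is, to $M\cap\operatorname{ri}C\ne\emptyset$.

A point $x\in C$ is called *inner* if $(C-x,0)$ is regular, where $0$ is the map defined on the null space. In finite dimensions the inner points are those of ri $C$.

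The next proof is the standard perturbation argument (cf. [15] and [23, §2.7]), carried out in $E$. Norms adapted to the data of a convex problem are also used by Léonard [10].

**LEMMA 1.2.** *Let $p$ be a marginal function whose domain $C$ satisfies (5). If $pA\ge\langle\cdot,u^*\rangle-\alpha$ on $U$, there is $\ell\in E^*$ with $\ell A=u^*$ and $p\ge\ell-\alpha$ on $C$.*

PROOF. For $e\in E$ put
$$\pi(e)=\inf_{u,z}\{F(Au+e,z)-\langle u,u^*\rangle\}.$$
This function is convex, has domain $C-M$, and satisfies $-\alpha\le\pi(0)<+\infty$. Apply Theorem 0.2 to
$$\Gamma=\{((u,z,t),e)\mid F(Au+e,z)-\langle u,u^*\rangle\le t\}.$$
It shows that $\pi$ is bounded above near $0$ in $E$. So $\pi$ has a subgradient $\ell\in E^*$ at $0$. Taking $e=x-Au$ gives
$$p(x)-\langle u,u^*\rangle\ge-\alpha+\ell(x)-\ell(Au)\qquad(x\in C,\ u\in U).$$
Since $u$ is arbitrary, $\ell A=u^*$, and the inequality for $p$ follows. ∎

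**LEMMA 1.3.** *Let $p$ be a marginal function with domain $C$.*

*(a) If $(C,A)$ is regular, then $\operatorname{cl}(pA)=(\operatorname{cl}p)A$.*

*(b) If $(C,A)$ is strongly regular, then $(pA)^*(u^*)=\inf\{p^*(x^*)\mid A^*x^*=u^*\}$ for all $u^*$.*

*(c) Under the Attouch–Brezis condition, this infimum is attained whenever it is finite.*

PROOF. The inequalities $\operatorname{cl}(pA)\ge(\operatorname{cl}p)A$ and $(pA)^*(u^*)\le p^*(x^*)$ for $A^*x^*=u^*$ always hold. For the reverse inequalities, suppose $pA\ge\langle\cdot,u^*\rangle-\alpha$, and take $\ell$ from Lemma 1.2.

(a) Let $q$ equal $\ell$ on $C$ and $+\infty$ elsewhere. By regularity, the lower semicontinuous hull of $q$ in $X$ equals $\ell$ on $M\cap\operatorname{cl}C$. It equals $+\infty$ on the rest of $M$. Being finite somewhere, this hull is $\operatorname{cl}q$. Therefore
$$(\operatorname{cl}p)A\ge(\operatorname{cl}q)A-\alpha\ge\langle\cdot,u^*\rangle-\alpha.$$
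Now take the supremum over the affine minorants of $pA$.

(b) The function equal to $\ell$ on $C-M$ and $+\infty$ elsewhere is lower semicontinuous at $0$ in $X$. So for each $\varepsilon>0$ there is $x^*\in X^*$ with $x^*\le\ell+\varepsilon$ on $C-M$. On the subspace $M$ this forces $x^*=\ell$, so $A^*x^*=u^*$. On $C$ it gives $p^*(x^*)\le\alpha+\varepsilon$.

(c) Take $\alpha=(pA)^*(u^*)$ and extend $\ell$ to $X$ by the Hahn–Banach theorem. ∎

**EXAMPLE 1.4.** Let $X=L^2(0,1)$, let $C$ be the closed unit ball of $H^1(0,1)$, and let $A$ be the inclusion of the constants. Then (5) holds with $E=H^1$, which is not closed in $X$. A sequence in $C-M$ tending to $0$ in $X$ is bounded in $H^1$, and hence weakly null there. So the pair is strongly regular, but the Attouch–Brezis condition fails.

**EXAMPLE 1.5.** Suppose $M$ meets the interior of $C$ relative to its closed affine hull. Then (5) holds and span $C$ is closed in $X$. The norms of $X$ and $E$ are equivalent on span $C$, so the pair is regular.

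In particular, let $C$ and $M$ be closed subspaces of a Hilbert space whose sum is not closed. This regular pair is not strongly regular. Otherwise, since $C-M=E$, every $\ell\in E^*$ would extend to $X$. The inclusion $E\to X$ would then have a surjective adjoint, and hence closed range.

**EXAMPLE 1.6.** Let $C$ be the closed unit ball of $L^\infty(0,1)$ in $X=L^2(0,1)$, and let $A=0$. Then (5) holds with $E=L^\infty$. The characteristic functions of the intervals $(0,1/k)$ tend to $0$ in $X$, but all their convex combinations have norm one in $E$. So the pair is not regular.

## §2. Composition and Minimax Image

We now prove the four implications listed in the Introduction. In this section $K$ is closed and proper, with parents $f,g$ and domain $C\times D$, and the range of $A=A_1\times A_2$ meets $C\times D$. The functions (1) are concave-convex, and $J_1\le J_2$.

We start with bounds that need no regularity. They adapt the computation in [11, Lemma 1.7]. Put

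$$
\begin{aligned}
J_0(u^*,v^*)&=\sup_v\Big\{\langle v,v^*\rangle+\sup_{A_1^*x^*=u^*}g(x^*,A_2v)\Big\},\\
J_3(u^*,v^*)&=\inf_u\Big\{\langle u,u^*\rangle+\inf_{A_2^*y^*=v^*}f(A_1u,y^*)\Big\}.
\end{aligned}
$$

**LEMMA 2.1.** *One has $J_0\le\operatorname{cl}_2J_1$ and $\operatorname{cl}_1J_2\le J_3$. Moreover,*

$$
\begin{aligned}
\operatorname{cl}_1J_0(u^*,v^*)&=\inf_u\sup_v\{\langle u,u^*\rangle+\langle v,v^*\rangle-\overline KA(u,v)\},\\
\operatorname{cl}_2J_3(u^*,v^*)&=\sup_v\inf_u\{\langle u,u^*\rangle+\langle v,v^*\rangle-\underline KA(u,v)\}.
\end{aligned}
$$

PROOF. If $A_2^*y^*=v^*$, then (3) gives $\underline K^*(x^*,y^*)\ge\langle v,v^*\rangle+g(x^*,A_2v)$ for every $v$. Hence $J_0\le J_1$. Since $J_0(u^*,\cdot)$ is a supremum of continuous affine functions, $J_0\le\operatorname{cl}_2J_1$. Next, by (2),

$$
\begin{aligned}
\sup_{u^*}\{J_0(u^*,v^*)-\langle u,u^*\rangle\}
&=\sup_v\Big\{\langle v,v^*\rangle+\sup_{x^*}\big(g(x^*,A_2v)-\langle A_1u,x^*\rangle\big)\Big\}\\
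&=\sup_v\{\langle v,v^*\rangle-\overline KA(u,v)\}.
\end{aligned}
$$

Adding $\langle u,u^*\rangle$ and taking the infimum over $u$ yields $\operatorname{cl}_1J_0$. The other half is symmetric. ∎

McLinden observed that a one-sided hypothesis suffices to define the kernel of a sum [11, Lemma 3.1]. He also showed that such a hypothesis does not give (I) [11, Example 1.11]. The next theorem shows that it does give the full duality up to closure.

**THEOREM 2.2.** *If at least one of the pairs $(C,A_1)$, $(D,A_2)$ is regular, then (G) holds. In the first case $\overline H=\overline KA$, and in the second $\underline H=\underline KA$.*

PROOF. Suppose $(C,A_1)$ is regular. Lemma 1.3(a), applied to each function $-\underline K(\cdot,A_2v)$, gives

$$\operatorname{cl}_1(\underline KA)=\overline KA. \tag{6}$$

Also $\operatorname{cl}_2(\underline KA)=\underline KA$. If $L$ lies between $\underline KA$ and $\overline KA$, then so does $\operatorname{cl}_2L$, and hence
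$$\operatorname{cl}_1L=\operatorname{cl}_1\operatorname{cl}_2L=\overline KA.$$
Taking $L=\overline KA$ shows that $\operatorname{cl}_2(\overline KA)$ and $\overline KA$ are the extreme members of a closed class $[H]$. Every $L$ as above generates this class. The class is proper because its members are finite on $A^{-1}(C\times D)$.

Since $\overline KA=\overline H$, Lemma 2.1 gives $\operatorname{cl}_1J_0=\overline H^*$. By (6), $\underline KA$ has the same concave parent as $H$, so $\operatorname{cl}_2J_3=\underline H^*$. Thus, for $J_1\le J\le J_2$,

$$\overline H^*=\operatorname{cl}_1J_0\le\operatorname{cl}_1\operatorname{cl}_2J\le\operatorname{cl}_1\operatorname{cl}_2J_3=\operatorname{cl}_1\underline H^*=\overline H^*$$

and

$$\underline H^*=\operatorname{cl}_2J_3\ge\operatorname{cl}_2\operatorname{cl}_1J\ge\operatorname{cl}_2\operatorname{cl}_1J_0=\operatorname{cl}_2\overline H^*=\underline H^*.$$

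Hence $J$ generates $[H^*]$. ∎

**COROLLARY 2.2.1.** *Suppose the spaces are finite-dimensional, and either range $A_1$ meets ri $C$ or range $A_2$ meets ri $D$. Then (G) holds, and $J_1=J_2=H^*$ on the relative interior of the domain of $H^*$.*

PROOF. Let $C'\times D'$ be the domain of $H^*$, and let $J$ be $J_1$ or $J_2$. For $y\in\operatorname{ri}D'$, the function $\overline H^*(\cdot,y)$ is proper with domain $C'$ [18, Theorem 34.3]. It is the closure of the concave function $\operatorname{cl}_2J(\cdot,y)$, so the two agree on ri $C'$ [18, Theorem 7.4]. Thus $J\ge\overline H^*$ on $\operatorname{ri}C'\times\operatorname{ri}D'$. Symmetrically, $J\le\underline H^*$ there. ∎

**THEOREM 2.3.** *(a) If both pairs are regular, then (I) holds.*

*(b) If both are strongly regular, then (II) holds, and the parents of $KA$ are*

$$f_A(u,v^*)=\inf_{A_2^*y^*=v^*}f(A_1u,y^*),\qquad g_A(u^*,v)=\sup_{A_1^*x^*=u^*}g(x^*,A_2v). \tag{7}$$

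*(c) If both satisfy the Attouch–Brezis condition, then the extrema in (7) are attained whenever finite, and (III) holds.*

PROOF. (a) We have (6) and, symmetrically, $\operatorname{cl}_2(\overline KA)=\underline KA$. Apply Theorem 0.1(a). The formula for the domain follows because $\underline K$ is finite on $C\times D$, equals $-\infty$ when $x\notin C$, and $\overline K$ equals $+\infty$ when $y\notin D$.

(b) Apply Lemma 1.3(b) to $\overline K(A_1u,\cdot)$ and to $-\underline K(\cdot,A_2v)$. This gives (7). By (3), $J_0$ and $J_3$ are then the extreme members of $[(KA)^*]$. Lemma 2.1 places every $J$ of assertion (II) between them.

(c) Attainment follows from Lemma 1.3(c). Put $(x,y)=A(u,v)$, and suppose $(u^*,v^*)=A^*(x^*,y^*)$ with $(x^*,y^*)\in\partial K(x,y)$. By (7),

$$f_A(u,v^*)-\langle v,v^*\rangle\le f(x,y^*)-\langle y,y^*\rangle=g(x^*,y)-\langle x,x^*\rangle\le g_A(u^*,v)-\langle u,u^*\rangle.$$

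So equality holds in (4) for $KA$. Conversely, suppose equality holds in (4) for $KA$. Any $x^*,y^*$ attaining the extrema in (7) then give equality in (4) for $K$. ∎

## §3. Necessity of the Conditions

In this section the domain and the linear map are fixed while $K$ varies. The main task is to build a closed saddle function with a prescribed domain whose composition is ambiguous. We first show that any compatible upper and lower bounds on sections can be realized by a closed class.

**LEMMA 3.1.** *Let $\mathcal P$ be a nonempty set of pairs $(x,\psi)$, with $x\in X$ and $\psi$ closed proper convex on $Y$. Let $\mathcal Q$ be a set of pairs $(y,\phi)$, with $y\in Y$ and $\phi$ closed proper concave on $X$. Suppose $\psi(y)\le\phi(x)$ whenever $(x,\psi)\in\mathcal P$ and $(y,\phi)\in\mathcal Q$. Then there is a closed class $[K]$ such that*
$$\underline K(x,\cdot)\ge\psi\ \text{ for }(x,\psi)\in\mathcal P,\qquad \overline K(\cdot,y)\le\phi\ \text{ for }(y,\phi)\in\mathcal Q.$$

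PROOF. The function
$$g(x^*,y)=\inf\{\langle x,x^*\rangle-\psi(y)\mid(x,\psi)\in\mathcal P\}$$
is closed and concave. Let $[K]$ be the closed class with concave parent $g$. For $(x,\psi)\in\mathcal P$, formula (2) gives $\overline K(x,\cdot)\ge\psi$. Taking closures gives $\underline K(x,\cdot)\ge\psi$.

Let $(y,\phi)\in\mathcal Q$, and let $\langle\cdot,x^*\rangle-\beta$ majorize $\phi$. The hypothesis yields $g(x^*,y)\ge\beta$. So this affine function majorizes $\overline K(\cdot,y)$ as well. Hence $\overline K(\cdot,y)\le\phi$. ∎

Next we convert failure of regularity into a triangular system of concave functions.

**LEMMA 3.2.** *Let $C$ be the domain of a closed proper convex function, and let $C$ be closed or finite-dimensional. Suppose $C$ meets the range $M$ of $A:U\to X$, but $(C,A)$ is not regular. Then there exist*

- *$\bar u\in A^{-1}C$, $u^*\in U^*$, and a sequence $x_k\to A\bar u$ in $C$,*
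- *a closed convex function $h\ge0$ with domain $C$ and $\sup_kh(x_k)<\infty$,*
- *closed concave functions $a_1,a_2,\dots$ on $X$,*

*such that, for every $n$,*

*(i) $-h\le a_n\le1$;*

*(ii) $a_n(x_k)\ge0$ for all $k$, and $a_n(x_k)=1$ for $k\le n$;*

*(iii) $a_n(Au)\le\langle u-\bar u,u^*\rangle$ for all $u\in U$.*

PROOF. We first find $\bar u$, which we make $0$ by translation, together with $u^*$, $x_k$ and $h$. We also find a compact convex set $P\subset C$ containing all $x_k$, and a concave function $w:C\to\mathbb R$, such that

$$h\ge\|\cdot\|^2,\quad w\ge-h,\quad w\ge0\text{ on }P,\quad w(x_k)\ge1,\quad wA\le u^*\text{ on }A^{-1}C. \tag{8}$$

*Case 1: (5) fails.* Take any $\bar u\in A^{-1}C$ and translate, so that $0\in C$. The convex cone $S=\bigcup_{\lambda>0}\lambda(C-M)$ contains $C$ and $M$. Since it is not a subspace, some $c\in C$ has $-c\notin S$. For $x\in C$, put $w(x)=0$ if $-x\in S$, and $w(x)=1$ otherwise.

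Suppose $x,x'\in C$, $0<\lambda<1$ and $-(\lambda x+(1-\lambda)x')\in S$. Adding $(1-\lambda)x'\in S$ shows that $-x\in S$, and likewise $-x'\in S$. Hence $w$ is concave. It vanishes on $C\cap M$.

Take $x_k=c/k$, $P=[0,c]$ and $u^*=0$. Let $h=h_0+\|\cdot\|^2$, where $h_0\ge0$ is closed and convex with domain $C$. Then (8) holds, and $h$ is bounded on $P$ by convexity.

*Case 2: (5) holds.* Some sequence in $C$ converges in $X$ to a point $A\bar u$, but not weakly in $E$. This is impossible if $C$ is finite-dimensional. So $C$ is closed and $A\bar u\in C$. Translate so that $\bar u=0$. Passing to a subsequence, we obtain $x_k\to0$ in $C$ and $\ell\in E^*$ with $\ell(x_k)\ge1$. Take $w=\ell$ on $C$ and $u^*=\ell A$.

Bounded subsets of $C$ are bounded in $E$. Indeed, if $(c_k)$ is a bounded sequence in the closed convex set $C$, the map $\lambda\mapsto\sum\lambda_kc_k$ sends $\ell^1$ into $E$. It is continuous into $E$ by the closed graph theorem.

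Since $x/(1+\|x\|)\in C$ for $x\in C$, it follows that $|\ell|\le\gamma(1+\|\cdot\|^2)$ on $C$ for some $\gamma\ge1$. Put
$$h=\delta_C+\gamma(1+\|\cdot\|^2),\qquad P=\Big\{\sum\lambda_kx_k\ \Big|\ \lambda_k\ge0,\ \sum\lambda_k\le1\Big\}.$$
The set $P\subset C$ is compact because $x_k\to0$. The series defining its points converge in $E$, so $\ell\ge0$ on $P$. Thus (8) holds again.

*Construction of $a_n$.* Let $Q_n\subset X\times\mathbb R$ be the convex hull of $P\times\{0\}$ and the points $(x_k,1)$, $k\le n$. This set is compact. Let $G=\{(x,t)\mid t\le-h(x)\}$. By (8), both sets lie in the convex set
$$W=\{(x,t)\mid x\in C,\ t\le\min(w(x),1)\}.$$

We claim that the closed convex hull of $Q_n\cup G$ also lies in $W$. Consider a convergent sequence $\lambda_jq_j+(1-\lambda_j)(z_j,t_j)$, with $q_j\in Q_n$, $(z_j,t_j)\in G$ and $\lambda_j\in[0,1]$. We may assume $\lambda_j\to\lambda$ and $q_j\to q\in Q_n$.

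If $\lambda<1$, then $(z_j,t_j)$ converges in $G$, and the limit of the sequence lies in $W$. If $\lambda=1$, then $(1-\lambda_j)t_j$ is bounded and nonpositive, and
$$\|(1-\lambda_j)z_j\|^2\le(1-\lambda_j)^2|t_j|\to0.$$
The limit is then $q-(0,s)$ with $s\ge0$, which again lies in $W$.

This closed convex hull contains a downward vertical half-line. It is therefore the hypograph of a closed concave function $a_n$. Properties (i)–(iii) follow because it contains $Q_n\cup G$ and is contained in $W$. ∎

We now play two such systems against each other. The mechanism is that of the classical game without a value in which the player naming the larger integer wins (cf. Wald [21]).

**THEOREM 3.3.** *Let $C\subset X$ and $D\subset Y$ be domains of closed proper convex functions, each of them closed or finite-dimensional. Suppose range $A$ meets $C\times D$. Then (G) holds for every closed $K$ with domain $C\times D$ if and only if at least one of $(C,A_1)$, $(D,A_2)$ is regular.*

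*If neither is regular, there are such a $K$ and a point $(\bar u,\bar v)$ with*

$$\operatorname{cl}_1(\underline KA)(\bar u,\bar v)\le0,\qquad \operatorname{cl}_2(\overline KA)(\bar u,\bar v)\ge1. \tag{9}$$

In finite dimensions, the domain of every closed proper saddle function is a product of such sets [18, Theorem 34.3].

PROOF. Sufficiency is Theorem 2.2. Suppose neither pair is regular. Lemma 3.2 gives data $\bar u,u^*,x_k,h,a_n$ for the first pair and $\bar v,v^*,y_k,h',b_n$ for the second. Let
$$\beta=1+\sup_kh(x_k)+\sup_kh'(y_k).$$
Let $\mathcal P$ consist of the pairs
$$(x,\ h'-h(x)-\beta)\quad(x\in C),\qquad\qquad(x_k,\ 1-b_k)\quad(k\ge1),$$
and let $\mathcal Q$ consist of the pairs
$$(y,\ h'(y)-h+\beta)\quad(y\in D),\qquad\qquad(y_n,\ a_n)\quad(n\ge1).$$

The hypothesis of Lemma 3.1 amounts to the four inequalities

$$
\begin{aligned}
h'(y)-h(x)-\beta&\le h'(y)-h(x)+\beta,\\
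1-b_k(y)&\le h'(y)-h(x_k)+\beta,\\
h'(y_n)-h(x)-\beta&\le a_n(x),\\
1-b_k(y_n)&\le a_n(x_k).
\end{aligned}
$$

The first is trivial. The second and third follow from (i) and the choice of $\beta$. For the fourth, (ii) shows that $a_n(x_k)$ and $b_k(y_n)$ are nonnegative. The former equals $1$ if $k\le n$, and the latter equals $1$ if $n\le k$.

Let $[K]$ be the resulting class. We have
$$\underline K(x,\cdot)\ge h'-h(x)-\beta\quad(x\in C),\qquad \overline K(\cdot,y)\le h'(y)-h+\beta\quad(y\in D).$$
These bounds show that the domain of $K$ contains $C\times D$. They also force $K=-\infty$ on $(X\setminus C)\times D$ and $K=+\infty$ on $C\times(Y\setminus D)$. So the domain is exactly $C\times D$.

By lower semicontinuity of $\underline K(A_1u,\cdot)$ and (iii), for every $u$,
$$\underline K(A_1u,A_2\bar v)\le\liminf_n\underline K(A_1u,y_n)\le\liminf_na_n(A_1u)\le\langle u-\bar u,u^*\rangle.$$
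Symmetrically, for every $v$,
$$\overline K(A_1\bar u,A_2v)\ge\limsup_k\,(1-b_k(A_2v))\ge1-\langle v-\bar v,v^*\rangle.$$
These continuous affine bounds prove (9). If (G) held, the two functions in (9) would be $\overline H$ and $\underline H$ respectively, contradicting $\underline H\le\overline H$. ∎

Taking $U=V=\{0\}$ gives the exact domain condition for the minimax equality (cf. [18, Corollary 37.1.3]).

**COROLLARY 3.3.1.** *Let $C$ and $D$ be as in Theorem 3.3, and suppose each contains $0$. Then*
$$\sup_{x^*}\inf_{y^*}\underline K^*=\inf_{y^*}\sup_{x^*}\overline K^*$$
*for every closed $K$ with domain $C\times D$ if and only if $0$ is an inner point of $C$ or of $D$.*

PROOF. The two sides are $J_1$ and $J_2$, so (G) implies their equality. By Theorem 0.1(c) they are also $-\overline K(0,0)$ and $-\underline K(0,0)$, and these differ under (9). ∎

It remains to treat McLinden's three assertions as they stand.

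**THEOREM 3.4.** *Let $C$ and $D$ be closed convex sets, and suppose range $A$ meets $C\times D$. Put $M=\operatorname{range}A_1$ and $N=\operatorname{range}A_2$. Let $\mathcal K$ be the set of closed concave-convex functions with domain $C\times D$.*

*(a) If every point of $C\cap M$ is inner in $C$, or every point of $D\cap N$ is inner in $D$, then (I) holds for all $K\in\mathcal K$.*

*(b) In every other case:*

- *(I) holds for all $K\in\mathcal K$ if and only if both pairs are regular;*
- *(II) holds for all $K\in\mathcal K$ if and only if both pairs are strongly regular;*
- *(III) holds for all $K\in\mathcal K$ if and only if both pairs satisfy the Attouch–Brezis condition.*

PROOF. (a) Suppose every $y\in D\cap N$ is inner. Apply Lemma 1.3(a) to $\overline K(x,y+\cdot)$ and the zero map. This gives $\underline K(x,y)=\overline K(x,y)$ for all $x\in X$ and $y\in D\cap N$.

If $x\in C$, then $\overline K(x,\cdot)$ has a continuous affine minorant and the closed domain $D$. Hence $\underline K(x,y)=\overline K(x,y)=+\infty$ for $y\notin D$.

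Thus $\underline KA$ and $\overline KA$ differ only where $A_1u\notin C$ and $A_2v\notin D$. If $A_1u\notin C$, then $\overline KA(u,\cdot)$ takes the value $-\infty$, so its closure is $-\infty=\underline KA(u,\cdot)$. If $A_2v\notin D$, then $\underline KA(\cdot,v)$ takes the value $+\infty$, so its closure is $+\infty=\overline KA(\cdot,v)$. Therefore $\operatorname{cl}_2(\overline KA)=\underline KA$ and $\operatorname{cl}_1(\underline KA)=\overline KA$, which gives (I).

(b) Sufficiency is Theorem 2.3. Suppose $(C,A_1)$ is not regular. Choose a point $\bar y=A_2\bar v$ of $D$ that is not inner. Apply Theorem 3.3 to the pairs $(C,A_1)$ and $(D-\bar y,0)$, and translate back. We obtain $K\in\mathcal K$ and $\bar u$ with
$$\operatorname{cl}_1(\underline KA)(\bar u,\bar v)\le0<1\le\overline KA(\bar u,\bar v).$$
So (I) fails. By symmetry, validity of (I) on $\mathcal K$ forces both pairs to be regular.

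Since (II) and (III) include (I), we may now assume that both pairs are regular. By symmetry it suffices to examine $(D,A_2)$. Let $E=\operatorname{span}(D-N)$, fix $\ell\in E^*$, and put $v^*=\ell A_2$.

Let $q$ be the closure in $Y$ of the function equal to $\ell$ on $D$ and $+\infty$ elsewhere. As in the proof of Lemma 1.3(a), $q$ is proper and equals $\ell$ on $D\cap N$. Its domain is $D$, since $D$ is closed. Moreover,

$$q^*(y^*)=\sup_{D-N}\,(y^*-\ell)\qquad\text{whenever }A_2^*y^*=v^*. \tag{10}$$

Define $K(x,y)=q(y)$ for $x\in C$, and $K(x,y)=-\infty$ for $x\notin C$. Then $K\in\mathcal K$ and $\overline K^*(0,y^*)=q^*(y^*)$. Also $KA(u,v)=\langle v,v^*\rangle$ on $A^{-1}(C\times D)$, so the upper conjugate of $KA$ vanishes at $(0,v^*)$.

If (II) holds, it follows that
$$\inf\{q^*(y^*)\mid A_2^*y^*=v^*\}\le J_2(0,v^*)\le0.$$
By (10), for each $\varepsilon>0$ there is $y^*\in Y^*$ with $\ell\ge y^*-\varepsilon$ on $D-N$. Hence $\liminf\ell(z_k)\ge0$ whenever $z_k\in D-N$ tends to $0$ in $Y$. The same applies to $-\ell$, and $\ell$ was arbitrary. So the pair is strongly regular.

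Now suppose (III) holds, and take $(u,v)\in A^{-1}(C\times D)$. Then $(0,v^*)\in\partial(KA)(u,v)$. Hence there is $y^*\in\partial q(A_2v)$ with $A_2^*y^*=v^*$. For this $y^*$,
$$q^*(y^*)=\langle v,v^*\rangle-q(A_2v)=0.$$
By (10) and (5), $y^*\le\ell$ on $E$, and so $y^*=\ell$ on $E$. Thus the adjoint of the inclusion $E\to Y$ is surjective, and $E$ is closed in $Y$. ∎

The last implication is a saddle function counterpart of the necessity result of Ernst and Théra [6].

**EXAMPLE 3.5.** Let $D=[0,\infty)$, and let $A_2$ be the identity of $\mathbb R$. The point $0$ is not inner in $D$.

For the first pair take that of Example 1.4. The constant $1$ is a point of $C\cap M$ that is not inner. So (II) holds for every $K\in\mathcal K$, while (III) fails for some.

Next take $(C\times[0,\infty),\,A\times\mathrm{id})$, where $(C,A)$ is the pair of subspaces in Example 1.5. Now (I) holds for every $K\in\mathcal K$, while (II) fails for some. Here both ranges meet the relative interiors of the corresponding sets. So in Hilbert space McLinden's literal hypothesis is enough for (I) but not for (II).

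## §4. Addition and Minimax Convolution

As in [11, §3], addition is obtained by composing a separable saddle function with diagonal maps.

Let $K_1,K_2$ be closed and proper on $X\times Y$, with intersecting domains $C_i\times D_i$. In sums of least members we let $-\infty$ prevail over $+\infty$. In sums of greatest members we let $+\infty$ prevail. Define

$$
\begin{aligned}
\Phi(x^*,y^*)&=\sup_{x_1^*+x_2^*=x^*}\ \inf_{y_1^*+y_2^*=y^*}\{\underline K_1^*(x_1^*,y_1^*)+\underline K_2^*(x_2^*,y_2^*)\},\\
\Psi(x^*,y^*)&=\inf_{y_1^*+y_2^*=y^*}\ \sup_{x_1^*+x_2^*=x^*}\{\overline K_1^*(x_1^*,y_1^*)+\overline K_2^*(x_2^*,y_2^*)\}.
\end{aligned}
$$

**THEOREM 4.1.** *(a) If $0$ is an inner point of $C_1-C_2$ or of $D_1-D_2$, then $\underline K_1+\underline K_2$ and $\overline K_1+\overline K_2$ generate one closed proper class $[H]$, and $\Phi$ and $\Psi$ generate $[H^*]$.*

*(b) If $0$ is an inner point of both sets, then the two sums are the extreme members of $[H]$, and $\Phi,\Psi\in[H^*]$.*

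*(c) If the cones generated by both sets are closed subspaces, then also $\partial H=\partial K_1+\partial K_2$.*

PROOF. Let $f_i,g_i$ be the parents of $K_i$. By Theorem 0.1(b), the separable sums $f_1\oplus f_2$ and $g_1\oplus g_2$ are the parents of a closed proper class $[K]$ on $X^2\times Y^2$. Its domain is $(C_1\times C_2)\times(D_1\times D_2)$. By (2) and (3), the extreme members of $[K]$ and $[K^*]$ are the corresponding separable sums. By (4), $\partial K$ is the product of $\partial K_1$ and $\partial K_2$.

Let $A_1,A_2$ be the diagonal maps, so that $J_1=\Phi$ and $J_2=\Psi$. The isomorphism $(x_1,x_2)\mapsto(x_1-x_2,x_2)$ carries $(C_1\times C_2)-\operatorname{range}A_1$ onto $(C_1-C_2)\times X$. Hence $(C_1\times C_2,A_1)$ is strongly regular if $0$ is an inner point of $C_1-C_2$. It satisfies the Attouch–Brezis condition if $C_1-C_2$ generates a closed subspace as its cone. The same holds in the second variable. Apply Theorems 2.2 and 2.3. ∎

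## Appendix: Images in Nonreflexive Spaces

McLinden states his main theorem for the image of $K$, with the hypothesis placed on $K^*$. When all spaces are reflexive, this form follows by applying §2 to $K^*$. In general a property of the maps intervenes.

A map $B:X\to U$ is *Tauberian* [8] if $\xi\in X^{**}$ and $B^{**}\xi\in U$ imply $\xi\in X$. Every map on a reflexive space is Tauberian. Neidinger and Rosenthal [14] proved that a nonzero map is Tauberian if and only if it carries closed bounded convex sets onto closed sets.

**THEOREM A.1.** *Let $B=B_1\times B_2:X\times Y\to U\times V$. Let $K$ be closed and proper, and suppose that the cone $\bigcup_{\lambda>0}\lambda(\operatorname{dom}_jK^*-\operatorname{range}B_j^*)$ is a norm closed subspace for $j=1,2$.*

*If $B_1$ and $B_2$ are Tauberian, then $\underline K^*B^*$ and $\overline K^*B^*$ are the extreme members of a closed proper class. The conjugate of this class contains every concave-convex function on $U\times V$ lying between*

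$$\sup_{B_1x=u}\ \inf_{B_2y=v}\underline K(x,y)\qquad\text{and}\qquad\inf_{B_2y=v}\ \sup_{B_1x=u}\overline K(x,y).$$

*Conversely, if $B_1$ and $B_2$ are nonzero and this conclusion holds for all such $K$, then both are Tauberian.*

PROOF. By (3), $p=-\underline K^*(\cdot,y^*)$ is a marginal function on the Banach space $X^*$, with domain $\operatorname{dom}_1K^*$. Suppose $pB_1^*\ge\langle u,\cdot\rangle-\alpha$ with $u\in U$. Lemma 1.2 and the Hahn–Banach theorem give $\xi\in X^{**}$ with $B_1^{**}\xi=u$ and $p\ge\xi-\alpha$. Since $B_1$ is Tauberian, $\xi\in X$.

Thus every weak* continuous affine minorant of $pB_1^*$ is the composition of $B_1^*$ with a weak* continuous affine minorant of $p$. The formulas of Lemma 1.3(a) and (b) therefore hold for the weak* topologies, and likewise in the second variable. The proofs of Lemma 2.1 and Theorem 2.3(a), (b) use only these formulas and Theorem 0.1. So they apply to $K^*$ and $B^*$.

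Conversely, suppose $B_1$ is nonzero and not Tauberian. Choose a closed bounded convex set $S$ and a point $u\in\operatorname{cl}(B_1S)\setminus B_1S$. Put $K(x,y)=\delta_{\{0\}}(y)$ for $x\in S$, and $K(x,y)=-\infty$ for $x\notin S$.

Then $K^*(x^*,y^*)=\inf_S\langle\cdot,x^*\rangle$ is finite everywhere, so the hypothesis on the cones holds. Both conjugates of $K^*B^*$ vanish at $(u,0)$, whereas the first of the two displayed functions equals $-\infty$ there. So the conclusion fails. The argument for $B_2$ is symmetric. ∎

## REFERENCES

[1] H. Attouch, D. Azé and R. J.-B. Wets, "Convergence of convex-concave saddle functions: applications to convex programming and mechanics," *Ann. Inst. H. Poincaré Anal. Non Linéaire* 5 (1988), 537–572.

[2] H. Attouch and H. Brezis, "Duality for the sum of convex functions in general Banach spaces," in *Aspects of Mathematics and its Applications*, North-Holland, Amsterdam, 1986, 125–133.

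[3] J. M. Borwein, R. S. Burachik and L. Yao, "Conditions for zero duality gap in convex programming," arXiv:1211.4953.

[4] R. I. Boţ, "Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator," arXiv:2609.13906 (2026).

[5] R. S. Burachik and V. Jeyakumar, "A dual condition for the convex subdifferential sum formula with applications," *J. Convex Anal.* 12 (2005), 279–290.

[6] E. Ernst and M. Théra, "On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces," *Math. Program.* 117 (2009), 149–161.

[7] J.-P. Gossez, "On the subdifferential of a saddle function," *J. Functional Analysis* 11 (1972), 220–230.

[8] N. Kalton and A. Wilansky, "Tauberian operators on Banach spaces," *Proc. Amer. Math. Soc.* 57 (1976), 251–255.

[9] E. Krauss, "Maximal monotone operators and saddle functions I," *Z. Anal. Anwend.* 5 (1986), 333–346.

[10] C. Léonard, "Convex minimization problems with weak constraint qualifications," arXiv:0710.1463.

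[11] L. McLinden, *Minimax Problems, Saddle Functions and Duality*, Technical Summary Report 1190, Mathematics Research Center, University of Wisconsin, Madison, 1972.

[12] L. McLinden, "Dual operations on saddle functions," *Trans. Amer. Math. Soc.* 179 (1973), 363–381.

[13] L. McLinden, "An extension of Fenchel's duality theorem to saddle functions and dual minimax problems," *Pacific J. Math.* 50 (1974), 135–158.

[14] R. Neidinger and H. P. Rosenthal, "Norm-attainment of linear functionals on subspaces and characterizations of Tauberian operators," *Pacific J. Math.* 118 (1985), 215–228.

[15] S. M. Robinson, "Regularity and stability for convex multivalued functions," *Math. Oper. Res.* 1 (1976), 130–143.

[16] R. T. Rockafellar, "Minimax theorems and conjugate saddle-functions," *Math. Scand.* 14 (1964), 151–173.

[17] R. T. Rockafellar, "A general correspondence between dual minimax problems and convex programs," *Pacific J. Math.* 25 (1968), 597–611.

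[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[19] R. T. Rockafellar, "Saddle-points and convex analysis," in *Differential Games and Related Topics*, American Elsevier, New York, 1971, 109–127.

[20] C. Ursescu, "Multifunctions with convex closed graph," *Czechoslovak Math. J.* 25 (1975), 438–441.

[21] A. Wald, "Generalization of a theorem by v. Neumann concerning zero sum two person games," *Ann. of Math.* 46 (1945), 281–286.

[22] W. Yang, "Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification," arXiv:2609.10487 (2026).

[23] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
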